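\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}

\title{Orthogonal polynomials near a singularity of fractional order on the
circle: a short proof by comparison of kernels. Application to the eigenvalues
of unitary random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Résumé}
\begin{abstract}
Soit $f=|1-z|^{2\alpha}c$ un poids sur le cercle, avec $\alpha>-\frac12$ et $c$
continue strictement positive. Une inégalité élémentaire entre noyaux
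reproduisants fournit la limite du noyau de Christoffel--Darboux près de $1$,
donc la loi locale des valeurs propres de l'ensemble unitaire associé. Si de
plus $\sum|k|\,|\hat c(k)|<\infty$, elle fournit aussi l'asymptotique en $1$ des
polynômes orthogonaux et de leurs dérivées. On retrouve ainsi des théorèmes de
Rambour et Seghier, sous des hypothèses plus faibles.
\end{abstract}

\renewcommand{\abstractname}{Abstract}
\begin{abstract}
Let $f=|1-z|^{2\alpha}c$ be a weight on the circle, with $\alpha>-\frac12$ and
$c$ continuous and strictly positive. One elementary inequality between
reproducing kernels gives the limit of the Christoffel--Darboux kernel near $1$,
and hence the local law of the eigenvalues of the associated unitary ensemble.
If moreover $\sum|k|\,|\hat c(k)|<\infty$, the same inequality gives the
asymptotics at $1$ of the orthogonal polynomials and of their derivatives. This
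reproves theorems of Rambour and Seghier under weaker hypotheses. An appendix
shows that, for $0<\alpha<\frac12$, the asymptotics of the polynomials can fail
if one only assumes $\sum|\hat c(k)|<\infty$.
\end{abstract}

\noindent\textbf{\large Keywords}

\noindent\textbf{Orthogonal polynomials, reproducing kernels, unitary random
matrices.}

\section{Introduction.}

A weight $f$ on the unit circle $\T$ defines a generalized circular ensemble, in
which the eigenangles $\theta_1,\dots,\theta_N\in\,]-\pi,\pi]$ of a random
unitary matrix have a density proportional to
\begin{equation}\label{density}
\prod_{j=1}^N f(e^{i\theta_j})\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^2 .
\end{equation}
The correlations of these angles are determinants formed from the
Christoffel--Darboux kernel $K_{N-1}$ of $f$. Their local behaviour is therefore
a question about the monic orthogonal polynomials $\Phi_N$ of $f$. We consider
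\begin{equation}\label{weight}
f=wc,\qquad w(z)=|1-z|^{2\alpha},\qquad \alpha>-\tfrac12,\qquad
c \text{ continuous and strictly positive},
\end{equation}
and we work at distance $O(1/N)$ from the singular point $1$.

For $|\alpha|<\frac12$ and $c$ in the Beurling class of index $\frac32$, Rambour
and Seghier \cite[Theorems 3--7]{RS} found the asymptotics of
$\Phi_N^{(j)}(1)$, the limit kernel, and the limit law of the number of
eigenangles in $[u/N,v/N]$. They start from expansions, in three ranges of
indices, of the first column of the inverse Toeplitz matrix. These expansions
come from their earlier papers and are recalled in \cite[Theorems 1, 2]{RS}. We
neither use nor reprove them.

Other approaches are known. The Riemann--Hilbert method gives very precise
information on the polynomials \cite{MMS,DIK}. Máté, Nevai and Totik \cite{MNT}
compare the polynomials of two measures, on the circle itself under a local
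Lipschitz condition, within their extension of Szeg\H o's theory. For the
kernel, the case $c=1$ is treated by Bourgade, Nikeghbali and Rouault
\cite{BNR}. Bourgade \cite{Bo} and Simanek \cite{Si} pass from that case to
measures more general than \eqref{weight} by Lubinsky's method \cite{Lu}. They
estimate Christoffel functions with peaking polynomials and the regularity of
the measure, and then leave the diagonal by a localization theorem. Eichinger,
Lukić and Woracek \cite{ELW} obtain necessary and sufficient conditions through
de Branges spaces. The limits below are thus known, and our contribution is the
proof.

The idea is to multiply polynomials by a polynomial $q$ of low degree $d$ with
$|q|^2\le 1/c$. This is a contraction from $L^2(w)$ to $L^2(f)$, so the
difference
\[
\Delta(z,\zeta)=K_N^f(z,\zeta)-q(z)\overline{q(\zeta)}\,K^w_{N-d}(z,\zeta)
\]
is a positive semidefinite kernel. A contraction in the other direction bounds
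its diagonal. For a suitable $q$ this gives $\Delta(z,z)=o(N^{2\alpha+1})$ when
$z-1=O(1/N)$ and, if $\sum|k|\,|\hat c(k)|<\infty$, also $\Delta(0,0)=O(1/N)$.
The Cauchy--Schwarz inequality then yields
\begin{itemize}
\item[i)] $\Delta(z,\zeta)=o(N^{2\alpha+1})$ for $z,\zeta$ near $1$, which is the
limit of the kernel;
\item[ii)] $\Delta(z,0)=o(N^{\alpha})$, which is the limit of the polynomial,
since $K_N^f(\cdot,0)$ is a multiple of the reversed polynomial $\Phi_N^*$.
\end{itemize}
There is no localization, no use of Szeg\H o's asymptotics, and no distinction
according to the sign of $\alpha$.

The ingredients are classical. The ordering of kernels goes back to Aronszajn
\cite{Ar}, and polynomial multipliers are a standard tool for Christoffel
functions. The closest earlier argument is Lubinsky's inequality (\cite{Lu}, or
\cite[Theorem 20.1]{Sim}), which bounds $|K(z,\zeta)-K^*(z,\zeta)|^2$ by
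$K(z,z)\,(K-K^*)(\zeta,\zeta)$ for the kernels of two ordered measures. Our
Lemma \ref{compare} is a variant in which the multiplier is kept off the
diagonal and both factors are differences. This is what allows one of the two
points to be placed at the origin.

The appendix, which the proofs do not use, concerns the regularity required of
$c$.

\section{Notations and definitions. Statement of the results}

\subsection{Notations. Definitions}

Put $d\sigma=d\theta/2\pi$ and $\hat c(k)=\int cz^{-k}\,d\sigma$. A weight is an
integrable function $\rho>0$ a.e.\ on $\T$, and
$\|P\|_\rho^2=\int|P|^2\rho\,d\sigma$. Let $\Phi_n^\rho$ be its monic orthogonal
polynomials, and put
\[
h_n^\rho=\|\Phi_n^\rho\|_\rho^2,\qquad
\Phi_n^{\rho*}(z)=z^n\overline{\Phi^\rho_n(1/\bar z)},\qquad
K_n^\rho(z,\zeta)=\sum_{k=0}^n
\frac{\Phi^\rho_k(z)\overline{\Phi^\rho_k(\zeta)}}{h^\rho_k}.
\]
We omit the superscript when $\rho=f$. Expanding $P$ in an orthonormal basis
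gives
\begin{equation}\label{extremal}
\sum_{i,j}\lambda_i\bar\lambda_jK_n^\rho(z_i,z_j)
=\max\Big\{\Big|\sum_i\lambda_iP(z_i)\Big|^2:\ \deg P\le n,\ \|P\|_\rho\le1\Big\}.
\end{equation}
We also use two algebraic identities, valid for every weight
\cite[\S\S11.3--11.4]{Sz}:
\begin{gather}
K_n^\rho(z,0)=\Phi_n^{\rho*}(z)/h^\rho_n,\qquad\text{in particular}\quad
K_n^\rho(0,0)=1/h_n^\rho,\label{origin}\\
h_n^\rho\,(1-z\bar\zeta)\,K^\rho_{n-1}(z,\zeta)
=\Phi_n^{\rho*}(z)\overline{\Phi_n^{\rho*}(\zeta)}
-\Phi^\rho_n(z)\overline{\Phi^\rho_n(\zeta)}.\label{CD}
\end{gather}

The Beurling class of index $\nu\ge0$ is the Banach algebra $A(\T,\nu)$ with
norm $\sum(1+|k|)^\nu|\hat c(k)|$. Let $c\in A(\T,1)$ be strictly positive. By
Wiener's $1/f$ lemma, $(\log c)'=c'/c$ lies in $A(\T,0)$, so
$\log c\in A(\T,1)$. Multiplying $c$ by a constant does not change $\Phi_N$, and
we may normalize it by $\int\log c\,d\sigma=0$. Then
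\[
c_1(z)=\exp\sum_{k\ge1}\widehat{\log c}(k)\,z^k
\quad\text{satisfies}\quad
c_1(0)=1,\qquad |c_1|^2=c\text{ on }\T,\qquad c_1,\ 1/c_1\in A(\T,1).
\]

With $(a)_j=a(a+1)\cdots(a+j-1)$, define the entire functions
\[
\Psi(s)=\frac{\Gamma(\alpha+1)}{\Gamma(2\alpha+1)}
\sum_{j\ge0}\frac{(\alpha)_j}{(2\alpha+1)_j}\frac{s^j}{j!},\qquad
L(s,t)=\frac{e^{s+t}\Psi(-s)\Psi(-t)-\Psi(s)\Psi(t)}{s+t}.
\]
The numerator of $L$ vanishes when $t=-s$. Euler's beta integral gives the first
formula below, and the second follows by analytic continuation in $\alpha$:
\begin{equation}\label{integral}
\Gamma(\alpha)\Psi(s)=
\begin{cases}
\displaystyle\int_0^1x^{\alpha-1}(1-x)^\alpha e^{sx}\,dx,&\alpha>0,\\[3mm]
\displaystyle\int_0^1x^{\alpha-1}\big((1-x)^\alpha e^{sx}-1\big)\,dx+\frac1\alpha,
&-\frac12<\alpha<0.
\end{cases}
\end{equation}

\subsection{Statement of the results.}

Throughout, $f$ is as in \eqref{weight} and $N\to\infty$.

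\subsubsection{Orthogonal polynomials}

\begin{theorem}\label{poly}
Suppose that $c\in A(\T,1)$ and $\int\log c\,d\sigma=0$. Then, locally uniformly
in $s\in\C$,
\[
N^{-\alpha}\Phi_N^*(e^{s/N})\to\frac{\Psi(s)}{c_1(1)},\qquad
N^{-\alpha}\Phi_N(e^{s/N})\to\frac{e^s\Psi(-s)}{\overline{c_1(1)}}.
\]
\end{theorem}

\begin{corollary}\label{deriv}
Under the same hypotheses, for each fixed integer $j\ge0$,
\begin{align*}
(\Phi_N^*)^{(j)}(1)&=\frac{N^{\alpha+j}}{c_1(1)}\,
\frac{\Gamma(\alpha+1)\,(\alpha)_j}{\Gamma(2\alpha+j+1)}+o(N^{\alpha+j}),\\
\Phi_N^{(j)}(1)&=\frac{N^{\alpha+j}}{\overline{c_1(1)}}\,
\frac{\Gamma(\alpha+j+1)}{\Gamma(2\alpha+j+1)}+o(N^{\alpha+j}).
\end{align*}
\end{corollary}

The two quotients are the derivatives of order $j$ at $0$ of $\Psi(s)$ and
$e^s\Psi(-s)$. By \eqref{integral} they equal the integral expressions in
\cite[Theorems 3, 4]{RS}. The next statement, like those that follow it,
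requires no regularity of $c$ beyond continuity.

\begin{theorem}\label{kernel}
Locally uniformly in $(s,t)\in\C^2$,
\[
N^{-2\alpha-1}K_{N-1}(e^{s/N},e^{t/N})\to \frac{L(s,\bar t)}{c(1)} .
\]
\end{theorem}

\subsubsection{Unitary random matrices.}

Let $F_N(J)$ be the number of eigenangles in $J$ under the law \eqref{density}.
For real $x,y\neq0$ put $\mathcal K(x,y)=\frac1{2\pi}|xy|^\alpha L(-ix,iy)$.
Explicitly,
\begin{align*}
\mathcal K(x,y)&=\frac{|xy|^\alpha}{2\pi}\,
\frac{\Psi(-ix)\Psi(iy)-e^{i(y-x)}\Psi(ix)\Psi(-iy)}{i(x-y)}\qquad(x\ne y),\\
\mathcal K(x,x)&=\frac{|x|^{2\alpha}}{2\pi}
\Big(|\Psi(ix)|^2-2\Re\big(\Psi(ix)\Psi'(-ix)\big)\Big).
\end{align*}

\begin{theorem}\label{law}
For every bounded interval $I=[u,v]$ and every integer $m\ge0$,
\[
\lim_{N\to\infty}\PP\Big(F_N\Big[\frac uN,\frac vN\Big]=m\Big)
=\frac{(-1)^m}{m!}\Big(\frac d{d\gamma}\Big)^m
\det\big[(\mathrm{Id}-\gamma\mathcal K)|_{L^2(I)}\big]\Big|_{\gamma=1},
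\]
where the Fredholm determinant is
$\sum_{k\ge0}\frac{(-\gamma)^k}{k!}\int_{I^k}\det[\mathcal K(x_i,x_j)]\,dx$.
\end{theorem}

\begin{theorem}\label{small}
Let $r>1$, $u<v$ and $F=F_N[u/N^r,v/N^r]$. Then
\[
\PP(F=1)\sim\PP(F\ge1)\sim
N^{-(r-1)(2\alpha+1)}\,
\frac{\Gamma(\alpha+1)^2}{2\pi\,\Gamma(2\alpha+1)\Gamma(2\alpha+2)}
\int_u^v|x|^{2\alpha}dx .
\]
In particular $\PP(F=m)\to0$ for every $m\ge1$.
\end{theorem}

\begin{remark}
Theorem \ref{law} corresponds to \cite[Theorems 5, 6]{RS}, and Theorem
\ref{small} to \cite[Theorem 7]{RS}. Some formulas printed there need
correction.
\begin{itemize}
\item In the kernel, $(xy)^\alpha/c(1)$ should be $|xy|^\alpha/2\pi$, and the
denominator should have the sign it has in \cite[(3)]{RS}. The functions $\psi$
and $\tilde\psi$ of \cite{RS} should both be $\Gamma(\alpha)\Psi(iu)$, which
changes the sign of the exponent in $\tilde\psi$.
\item The remainder $o(N^\alpha)$ in \cite[Theorem 4]{RS} should be
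$o(N^{\alpha+j})$, as the explicit case $c=1$ already shows.
\item The rate $O(N^{1-r})$ indicated in \cite[Theorem 7]{RS} holds for
$\alpha\ge0$. By Theorem \ref{small} it fails for $\alpha<0$ and $m=1$, although
the limit is still zero.
\end{itemize}
\end{remark}

\begin{remark}\label{hyp}
The hypothesis on $c$ is described in \cite[\S2.2.2]{RS} as a Beurling class of
index at least $\frac32$. The same authors write it as $A(\T,\frac32)$ in
\cite{RS2}, and this class is contained in $A(\T,1)$. The wording
``$\mu_j\ge\frac32$'' in \cite[Theorem 1]{RS}, if taken literally, would admit
every positive $c\in A(\T,0)$. Theorems \ref{kernel}--\ref{small} cover that
reading too. The asymptotics of $\Phi_N^*(1)$ are false under it, as the
appendix shows.
\end{remark}

\section{Proofs of the results}

\subsection{Comparison of two kernels}

\begin{lemma}\label{compare}
Let $\rho$ be a weight and let $c$ be continuous and strictly positive. Let
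$p,q$ be polynomials of degree at most $d\le N$ with $|p|^2\le c$ and
$|q|^2\le1/c$ on $\T$. Where $p(z)\ne0$, put
\[
\delta(z)=|p(z)|^{-2}K^\rho_{N+d}(z,z)-|q(z)|^2K^\rho_{N-d}(z,z).
\]
Then $\delta\ge0$ and
\begin{equation}\label{key}
\big|K_N^{\rho c}(z,\zeta)-q(z)\overline{q(\zeta)}\,K^\rho_{N-d}(z,\zeta)\big|^2
\le\delta(z)\,\delta(\zeta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta(z,\zeta)$ be the difference in \eqref{key}. If $\deg P\le N-d$, then
$\deg(qP)\le N$ and $\|qP\|_{\rho c}\le\|P\|_\rho$. So \eqref{extremal} gives
$\sum\lambda_i\bar\lambda_j\Delta(z_i,z_j)\ge0$. In particular
$\Delta(z,z)\ge0$ and $|\Delta(z,\zeta)|^2\le\Delta(z,z)\Delta(\zeta,\zeta)$.

If $\deg P\le N$, then $\deg(pP)\le N+d$ and $\|pP\|_\rho\le\|P\|_{\rho c}$. So
\eqref{extremal} gives $|p(z)|^2K_N^{\rho c}(z,z)\le K^\rho_{N+d}(z,z)$, that
is, $\Delta(z,z)\le\delta(z)$.
\end{proof}

\subsection{The case $c=1$}

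The polynomials of $w$ are classical (Askey \cite{As}; see also \cite{BNR}). We
derive what we need, so that the proof is complete.

\begin{lemma}\label{model}
We have $h_n^w=1+O(1/n)$. If $n/N\to1$, then locally uniformly in $s,t\in\C$,
\[
N^{-\alpha}\Phi_n^{w*}(e^{s/N})\to\Psi(s),\qquad
N^{-2\alpha-1}K_n^w(e^{s/N},e^{t/N})\to L(s,\bar t).
\]
\end{lemma}

\begin{proof}
Put $a_n=(\alpha)_n/n!$, $b_n=(\alpha+1)_n/n!$, $g_n=(2\alpha+1)_n/n!$ and
\begin{equation}\label{gen}
G(\xi,z)=(1-\xi)^{-\alpha}(1-\xi z)^{-\alpha-1}=\sum_{n\ge0}P_n(z)\xi^n,\qquad
P_n(z)=\sum_{k=0}^nb_ka_{n-k}z^k .
\end{equation}
For $|\xi|<1$, the Möbius map $B(z)=(z-\bar\xi)/(1-\xi z)$ preserves $\T$, and on
$\T$
\[
(1-|\xi|^2)^{2\alpha+1}\,|G(\xi,z)|^2\,w(z)=|B(z)-B(1)|^{2\alpha}\,|B'(z)| .
\]
By change of variable, the integral of the right side is
$C_\alpha=\int w\,d\sigma=\Gamma(2\alpha+1)/\Gamma(\alpha+1)^2$. Hence
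$\|G(\xi,\cdot)\|_w^2=C_\alpha\sum g_n|\xi|^{2n}$. Comparing the coefficients of
$\xi^n\bar\xi^k$ shows that the $P_n$ are orthogonal, with
$\|P_n\|_w^2=C_\alpha g_n$. Thus $\Phi_n^w=P_n/b_n$ and
\[
h_n^w=\frac{C_\alpha g_n}{b_n^2}
=\frac{\Gamma(n+1)\Gamma(n+2\alpha+1)}{\Gamma(n+\alpha+1)^2}=1+O(1/n).
\]

The reversed polynomials $P_n^*$ have the generating function
\[
G(\xi z,1/z)=(1-\xi z)^{-\alpha}(1-\xi)^{-\alpha-1}
=\sum_{j\ge0}a_j(z-1)^j\xi^j(1-\xi)^{-2\alpha-1-j}.
\]
Taking the coefficient of $\xi^n$, we find
\[
\Phi_n^{w*}(z)=\frac{g_n}{b_n}\sum_{j=0}^n
\frac{(\alpha)_j}{(2\alpha+1)_j}\binom nj(z-1)^j,\qquad
\frac{g_n}{b_n}\sim\frac{\Gamma(\alpha+1)}{\Gamma(2\alpha+1)}\,n^\alpha .
\]
For $z=e^{s/N}$ with $s$ bounded, $\binom nj(z-1)^j$ tends uniformly to $s^j/j!$
and is bounded by $C^j/j!$. The ratios $(\alpha)_j/(2\alpha+1)_j$ are bounded.
Dominated convergence gives the first limit, and reversing the polynomial gives
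$N^{-\alpha}\Phi_n^w(e^{s/N})\to e^s\Psi(-s)$.

Insert these two limits, in degree $n+1$, into \eqref{CD}. We obtain the second
limit uniformly for $|s|=R$, $|t|=2R$, where $|s+\bar t|\ge R$. Both sides are
entire in $(s,\bar t)$, so the maximum principle extends the convergence to
$|s|\le R$, $|t|\le2R$.
\end{proof}

\subsection{Proof of Theorem \ref{poly} and Corollary \ref{deriv}}\label{sec:poly}

Let $p_d$ and $q_d$ be the Taylor polynomials of degree $d$ of $c_1$ and
$1/c_1$. Both functions lie in $A(\T,1)$, so
\[
\varepsilon_d:=\max\big(\|p_d/c_1-1\|_\infty,\ \|q_dc_1-1\|_\infty\big)=o(1/d).
\]
Let $d=d(N)$ be the least positive integer with $\varepsilon_d\le1/N$. For each
$\eta>0$ we have $\varepsilon_{[\eta N]}=o(1/N)$, and therefore $d=o(N)$. The
polynomials
\[
p=\frac{N}{N+1}\,p_d,\qquad q=\frac{N}{N+1}\,q_d
\]
satisfy the hypotheses of Lemma \ref{compare}, which we apply with $\rho=w$.

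At the origin, $p(0)=q(0)=1+O(1/N)$ and
$K^w_{N\pm d}(0,0)=1/h^w_{N\pm d}=1+O(1/N)$. Hence
\[
\delta(0)=O(1/N).
\]
Now let $z=e^{s/N}$ with $|s|\le R$. We have $|z^k-1|\le e^{Rd/N}-1=o(1)$ for
$k\le d$, and the coefficients of $c_1$ and $1/c_1$ are summable. So
$p(z)\to c_1(1)$ and $q(z)\to1/c_1(1)$, uniformly in $s$. By Lemma \ref{model},
both terms of $\delta(z)$ equal $N^{2\alpha+1}\big(L(s,\bar s)/c(1)+o(1)\big)$.
Hence
\[
\delta(z)=o(N^{2\alpha+1}).
\]
Inequality \eqref{key} at $(0,0)$ gives $h_N\to1$. At $(z,0)$, in view of
\eqref{origin}, it gives
\[
\frac{\Phi_N^*(z)}{h_N}=q(z)\,q(0)\,\frac{\Phi_{N-d}^{w*}(z)}{h^w_{N-d}}+o(N^\alpha)
=N^\alpha\,\frac{\Psi(s)}{c_1(1)}+o(N^\alpha).
\]
This is the first limit of Theorem \ref{poly}. The second follows from
$\Phi_N(e^{s/N})=e^s\,\overline{\Phi_N^*(e^{-\bar s/N})}$.

Since $N\log(1+s/N)\to s$ locally uniformly, both limits remain true with
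$1+s/N$ in place of $e^{s/N}$. Locally uniform limits of entire functions may be
differentiated, and we differentiate $j$ times at $s=0$. The value
$\Psi^{(j)}(0)$ is read from the series. For $\alpha>0$, \eqref{integral} shows
that the $j$th derivative of $e^s\Psi(-s)$ at $0$ is
\[
\frac1{\Gamma(\alpha)}\int_0^1x^{\alpha-1}(1-x)^{\alpha+j}dx
=\frac{\Gamma(\alpha+j+1)}{\Gamma(2\alpha+j+1)},
\]
and this value extends to $\alpha>-\frac12$ by analyticity. This proves
Corollary \ref{deriv}.\qed

\subsection{Proof of Theorem \ref{kernel}}

Fix $0<\varepsilon<\frac12$. Approximate $((1-\varepsilon/2)c^{\pm1})^{1/2}$
uniformly by trigonometric polynomials, and multiply these by a power of $z$. We
obtain polynomials $p,q$, of degree at most some fixed $d$, such that on $\T$
\[
(1-\varepsilon)c\le|p|^2\le c,\qquad(1-\varepsilon)/c\le|q|^2\le1/c .
\]
Apply Lemma \ref{compare} with $\rho=w$ in degree $N-1$, at $z=e^{s/N}$ and
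$\zeta=e^{t/N}$ with $|s|,|t|\le R$. By Lemma \ref{model}, uniformly in $s,t$,
\begin{align*}
N^{-2\alpha-1}\delta(z)&\to\big(|p(1)|^{-2}-|q(1)|^2\big)L(s,\bar s)=O(\varepsilon),\\
N^{-2\alpha-1}q(z)\overline{q(\zeta)}K^w_{N-1-d}(z,\zeta)&\to|q(1)|^2L(s,\bar t)
=L(s,\bar t)/c(1)+O(\varepsilon).
\end{align*}
The implied constants depend only on $R$, $\alpha$ and $c(1)$. Use \eqref{key}
and let $\varepsilon\to0$.\qed

\subsection{Proof of Theorems \ref{law} and \ref{small}}

The ensemble \eqref{density} is determinantal \cite[Chapter 5]{Fo}. In the
variables $x=N\theta$, its $k$-point correlation function is
$\det[H_N(x_i,x_j)]_{i,j\le k}$, where
\[
H_N(x,y)=\frac1{2\pi N}\sqrt{f(e^{ix/N})f(e^{iy/N})}\;K_{N-1}(e^{iy/N},e^{ix/N}).
\]
Consequently, for large $N$,
\begin{equation}\label{series}
\E\,(1-\gamma)^{F_N(I/N)}
=\sum_{k\ge0}\frac{(-\gamma)^k}{k!}\int_{I^k}\det[H_N(x_i,x_j)]\,dx .
\end{equation}
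For bounded $x\neq 0$ we have $f(e^{ix/N})=c(1)|x/N|^{2\alpha}(1+o(1))$
uniformly. Theorem \ref{kernel} therefore gives, uniformly on bounded sets,
\begin{equation}\label{H}
H_N(x,y)=\frac{|xy|^\alpha}{2\pi}\big(L(-ix,iy)+o(1)\big).
\end{equation}
The matrices in \eqref{series} are positive semidefinite, so Hadamard's
inequality gives
\[
0\le\det[H_N(x_i,x_j)]\le\prod_{i=1}^kH_N(x_i,x_i)
\le\prod_{i=1}^kC|x_i|^{2\alpha}.
\]
As $|x|^{2\alpha}$ is integrable on $I$, dominated convergence shows that
\eqref{series} tends to $\det[(\mathrm{Id}-\gamma\mathcal K)|_{L^2(I)}]$, locally
uniformly in $\gamma\in\C$. Applying $\frac{(-1)^m}{m!}(d/d\gamma)^m$ at
$\gamma=1$ proves Theorem \ref{law}.

For Theorem \ref{small}, integrate \eqref{H} along the diagonal over
$N^{1-r}[u,v]$. This gives
\[
\E F\sim N^{-(r-1)(2\alpha+1)}\,\frac{L(0,0)}{2\pi}\int_u^v|x|^{2\alpha}dx,
\]
where
\[
L(0,0)=\Psi(0)^2-2\Psi(0)\Psi'(0)
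=\frac{\Gamma(\alpha+1)^2}{\Gamma(2\alpha+1)\Gamma(2\alpha+2)} .
\]
Hadamard's inequality with $k=2$ gives $\E[F(F-1)]\le(\E F)^2$. The conclusion
follows from
\[
\E F-\E[F(F-1)]\le\PP(F=1)\le\PP(F\ge1)\le\E F.
\]
\qed

\section{Appendix, the regularity of $c$}

The following result justifies the last sentence of Remark \ref{hyp}.

\begin{proposition}
Let $0<\alpha<\frac12$. There is a strictly positive $c\in A(\T,0)$ for which
$N^{-\alpha}\Phi_N^*(1)$ is unbounded.
\end{proposition}

\begin{proof}
Suppose not. By \eqref{extremal}, $1/h_N\le1/(h_N^w\min c)$ is bounded. So by
\eqref{origin} we have $K_N^{wc}(1,0)=O(N^\alpha)$ for each positive
$c\in A(\T,0)$. These $c$ form an open subset of the Banach space of real
elements of $A(\T,0)$, and $K_N^{wc}(1,0)$ is continuous in $c$. Baire's theorem
gives a nonempty open set $V$ of such functions and a constant $C$ with
\begin{equation}\label{baire}
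|K_N^{wc}(1,0)|\le CN^\alpha\qquad(c\in V,\ N\ge1).
\end{equation}
Choose a trigonometric polynomial $c_0\in V$. After rescaling $V$ we may assume
$\int\log c_0\,d\sigma=0$. Fix $0<\eta<\frac12$ so small that
$c_0\,(1+\eta(z^M+z^{-M}))\in V$ for every $M$. Let $\ell$ be a large integer,
and put
\[
M=\ell^4,\qquad \rho=w\,(1+\eta(z^M+z^{-M})).
\]
The constants implied by $O$ and $\gtrsim$ below do not depend on $\ell$.

\smallskip
\noindent\textbf{A lower bound for $K_n^\rho(1,0)$.}
Let $M-\ell^3\le n<M$. The coefficients of $K_n^\rho(z,\zeta)$ are the entries
of the inverse of the Toeplitz matrix
$(\hat\rho(j-k))_{0\le j,k\le n}=T-\eta W$, where
\[
T_{jk}=\hat w(j-k),\qquad W_{jk}=-\hat w(j-k-M)-\hat w(j-k+M).
\]
The classical formula
\[
-\hat w(k)=\frac{\Gamma(2\alpha+1)\sin\pi\alpha}{\pi}\,
\frac{\Gamma(|k|-\alpha)}{\Gamma(|k|+\alpha+1)}\gtrsim|k|^{-1-2\alpha}
\qquad(k\ne0)
\]
shows that $W$ has positive entries. The entries of $T^{-1}$ are nonnegative,
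because the coefficients in \eqref{gen} are. Since $-2T\le W\le2T$ as quadratic
forms, the series $(T-\eta W)^{-1}=\sum_{k\ge0}(\eta T^{-1}W)^kT^{-1}$ converges.
All its terms have nonnegative entries. Keeping only the term $k=1$, we get
\[
K_n^\rho(1,0)\ge\eta\sum_{j,k}X_jW_{jk}Y_k,
\]
where $X_j$ and $Y_k$ are the coefficients of $K_n^w(\cdot,1)$ and
$K_n^w(\cdot,0)$. From $P_k(1)=g_k$ we obtain
$K_n^w(z,1)=C_\alpha^{-1}\sum_{k\le n}P_k(z)$. Together with \eqref{origin},
this gives
\[
X_j=\frac{b_jb_{n-j}}{C_\alpha},\qquad Y_k=\frac{a_kb_{n-k}}{b_nh_n^w}.
\]
For $\ell^3\le i\le n/2$ and $1\le k\le i$ we have $M-n+i+k\le3i$. Therefore
\[
X_{n-i}\gtrsim M^\alpha i^\alpha,\qquad W_{n-i,k}\gtrsim i^{-1-2\alpha},\qquad
Y_k\gtrsim k^{\alpha-1}.
\]
Summing over $k$ and then over $i$,
\begin{equation}\label{lower}
K_n^\rho(1,0)\gtrsim M^\alpha\sum_{\ell^3\le i\le n/2}\frac1i
\gtrsim M^\alpha\log\ell .
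\end{equation}

\noindent\textbf{Passage from $\rho$ to $\rho c_0$.}
The sequence $S_n=K_n^\rho(0,0)+M^{-2\alpha-1}K_n^\rho(1,1)$ is nondecreasing.
It is $O(1)$ for $n\le M$, by Lemma \ref{model} and $\rho\ge(1-2\eta)w$. The
interval $[M-\ell^3,M-1]$ contains $\gtrsim\ell^2$ disjoint intervals
$[N-\ell,N+\ell]$. On one of them, $S_{N+\ell}-S_{N-\ell}=O(\ell^{-2})$.

Define $c_1,p_\ell,q_\ell,\varepsilon_\ell$ from $c_0$ as in Section
\ref{sec:poly}. Since $c_0$ is smooth, $\varepsilon_\ell=O(\ell^{-2})$. Apply
Lemma \ref{compare} with $c=c_0$, $d=\ell$, $p=p_\ell/(1+\varepsilon_\ell)$ and
$q=q_\ell/(1+\varepsilon_\ell)$. At $z=0$ and $z=1$, both $|p(z)|^{-2}$ and
$|q(z)|^2$ equal $|c_1(z)|^{-2}+O(\ell^{-2})$. Hence $\delta(0)=O(\ell^{-2})$
and $\delta(1)=O(M^{2\alpha+1}\ell^{-2})$, so that
$\delta(0)\delta(1)=O(M^{2\alpha})$. By \eqref{key} and \eqref{lower},
\[
|K_N^{\rho c_0}(1,0)|\ge|q(1)q(0)|\,K^\rho_{N-\ell}(1,0)-O(M^\alpha)
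\gtrsim N^\alpha\log\ell .
\]
For large $\ell$ this contradicts \eqref{baire}.
\end{proof}

\end{document}
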